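\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prox}{\mathbf{prox}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\PC}{\mathcal P_{\mathcal C}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Df}{\mathsf D}
\newcommand{\bd}{\mathbf d}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Exact Order of the Last-Iterate Error\\ of Generalized Row-Action Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many row-action methods for tomographic reconstruction are relaxed incremental
proximal gradient methods with cyclic control. The convergence theorem of
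Andersen and Hansen for these methods bounds the lower limit of the objective
values, but not the value at the iterate that is returned. Under the same
assumptions, we bound the error of the last iterate for a constant step size,
and we prove a matching lower bound. After $\ell$ cycles through $m$ components
in dimension $n$, the classical error term must be multiplied by a factor of
order
\[
  \min\Bigl\{ n,\ \frac{\log \ell}{\log\log\min\{m,\ell\}} \Bigr\}.
\]
Earlier last-iterate bounds for these methods have the factor $\log\ell$, which
is optimal for a single component. It is therefore not optimal when the
components are many. For $m\geq\ell$ and $n\geq\log\ell$, the best constant
step size gives the rate $\sqrt{\log\ell/(\ell\log\log\ell)}$.

\bigskip
\noindent
\textbf{Keywords}\quad Incremental methods, row-action methods, last iterate,
worst-case analysis
\end{abstract}

\section{Introduction}

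A tomographic reconstruction is usually computed from a large, noisy linear
system
\[
  Ax\simeq b,\qquad A\in\reals^{m\times n},
\]
together with prior information about the image $x$. Row-action methods such as
ART \cite{GBH,Kac} sweep through the equations in a fixed order. They are
stopped after a number of sweeps, and the current iterate is taken as the
reconstruction.

Andersen and Hansen \cite{AH} placed many such methods in a common framework by
adding a relaxation parameter $\rho$ to the incremental proximal gradient
methods of Bertsekas \cite{Ber}; see also \cite{NB}. Their main convergence
result \cite[Propositions 1 and 2]{AH} concerns a sum $f$ of $m$ convex
components whose subgradients along the iterates are bounded by $c$. For a
constant step size $t$, it gives
\begin{equation}\label{e-AH}
  \liminf_{k\to\infty} f(x_k)\leq f^\star+\tfrac12\beta\rho t\,m^2c^2,
  \qquad \beta=4+O\bigl(1/(\rho m)\bigr),
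\end{equation}
and for diminishing step sizes it gives $\liminf f(x_k)=f^\star$. These
statements control the best iterates only.

Later work bounds the last iterate of cyclic methods after $\ell$ cycles, at the
price of a factor $\log\ell$ in the error term \cite{CD,LRVZ,LZ24}. For the
ordinary subgradient method, which is the case $m=1$, this factor is necessary
in high dimension \cite{HLR,ZG}, and it can be replaced by $n$ in dimension $n$
\cite{BCCP}. One might expect the same answer for every $m$. The purpose of this
paper is to find the correct factor, which turns out to be smaller.

We make two contributions: (i) under the assumptions of \cite{AH}, and for fixed
$\rho$, we prove a last-iterate bound in which $\log\ell$ is replaced by
$\min\{n,\log\ell/\log\log\min\{m,\ell\}\}$, and (ii) we show that this factor is
optimal up to an absolute constant for all $n$, all $\ell$, and all $m\geq3$.
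Together, these results determine the order of the worst-case error for the best
constant step size. As a by-product, the lower limit in the result of \cite{AH}
for diminishing step sizes becomes a limit along the cycles.

Section~\ref{s-framework} recalls the methods and the known last-iterate bounds.
Section~\ref{s-results} contains the results, Section~\ref{s-art} applies them
to damped ART, and Section~\ref{s-concl} concludes. The longer proofs are in
the appendices.

\textit{Notation.} The Euclidean norm and inner product are $\|\cdot\|$ and
$\langle\cdot,\cdot\rangle$, and $\PC$ is the projection on $\mathcal C$. We
write $a\lesssim b$ if $a\leq Cb$ for an absolute constant $C$, and $a\asymp b$
if also $b\lesssim a$. Logarithms are natural unless a base is shown.

\section{The Optimization Framework}\label{s-framework}

We consider the problem
\begin{equation}\label{e-problem}
  \begin{array}{ll}
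    \mbox{minimize} & f(x)\equiv\sum_{i=1}^m f_i(x),\qquad f_i=g_i+h_i,\\[1mm]
    \mbox{subject to} & x\in\mathcal C,
  \end{array}
\end{equation}
where $g_i,h_i:\reals^n\to\reals$ are convex and $\mathcal C$ is nonempty,
closed, and convex. The optimal value $f^\star$ need not be attained.

\subsection{The R-IPG1 and R-IPG2 Methods}

Let $x_0\in\mathcal C$, $t>0$, $\rho\in(0,2]$, and $i_k=(k\bmod m)+1$, and let
$\prox_g(x)$ be the minimizer of $g(u)+\frac12\|u-x\|^2$. The two methods of
\cite{AH} compute
\begin{align*}
 \text{(R-IPG1)}&& w_k&=\prox_{tg_{i_k}}(x_k), & z_k&=w_k-tq_k, & q_k&\in\partial h_{i_k}(w_k),\\
 \text{(R-IPG2)}&& w_k&=x_k-tq_k, & z_k&=\prox_{tg_{i_k}}(w_k), & q_k&\in\partial h_{i_k}(x_k),
\end{align*}
followed by $x_{k+1}=\PC(\rho z_k+(1-\rho)x_k)$. Put $(u_k,v_k)=(w_k,w_k)$ for
R-IPG1 and $(u_k,v_k)=(z_k,x_k)$ for R-IPG2. By the optimality condition for the
proximal step, both methods have the form
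\begin{equation}\label{e-unified}
  x_{k+1}=\PC\bigl(x_k-s(p_k+q_k)\bigr),\qquad s=\rho t,\quad
  p_k\in\partial g_{i_k}(u_k),\quad q_k\in\partial h_{i_k}(v_k).
\end{equation}
If all $g_i$ vanish, this is the incremental subgradient method with step
size $s$.

\subsection{Known Bounds for the Last Iterate}

Shamir and Zhang \cite{SZ} analyzed the last iterate of the stochastic
subgradient method by using earlier iterates as comparison points. We use this
idea too. Bounds with a logarithmic factor were obtained for incremental methods
by Lin et al.\ \cite{LRVZ}, Cai and Diakonikolas \cite{CD}, and Liu and Zhou
\cite{LZ24}. The logarithm can be avoided by averaging the iterates, or by step
sizes that decrease linearly to zero at a horizon fixed in advance
\cite{LZ24,ZG}. Our subject is the last iterate with a constant step size.

For $m=1$, lower bounds with a logarithmic factor are given in \cite{HLR}, and
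the exact dimension-free bound is due to Zamani and Glineur \cite{ZG}. Beretta
et al.\ \cite{BCCP} showed that the gap between the last and the best iterate
grows at most linearly with the dimension, and they proved matching lower
bounds. The part of our upper bound that involves $n$ is the incremental
counterpart of their result. The new parts are the dimension-free bound and the
lower bound with the full factor $m^2$.

Randomized control is treated in \cite{CC,LZ25}. A rate
$\sqrt{\log\ell/(\ell\log\log\ell)}$ also occurs in \cite{BCCP2}, in the
different setting of a stochastic oracle in fixed dimension.

\section{Convergence Results}\label{s-results}

\subsection{The Upper Bound}

Write $\varphi_k=g_{i_k}(u_k)+h_{i_k}(v_k)$.

\begin{assumption}\label{a-main}
There is a constant $c>0$ such that $\|p_k\|\leq c$ and $\|q_k\|\leq c$ for all
$k$, and
\[
  f_{i_k}(x_{jm})-\varphi_k\leq 2c\,\|x_{jm}-x_k\|+2tc^2
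  \qquad\text{whenever } jm\leq k<(j+1)m .
\]
\end{assumption}

\begin{remark}
The bounds on $p_k$ and $q_k$ give
\begin{equation}\label{e-uv}
  \|u_k-x_k\|+\|v_k-x_k\|\leq2tc .
\end{equation}
By \eqref{e-uv} and the triangle inequality, Assumption~\ref{a-main} follows
from Assumption~1 of \cite{AH} for R-IPG1, and from Assumption~2 of \cite{AH}
for R-IPG2. In particular, it holds if all $g_i$ and $h_i$ are $c$-Lipschitz.
\end{remark}

To cycle $j$ we associate
\[
  X_j=x_{jm},\qquad \bar X_j=\tfrac12(X_j+X_{j+1}),\qquad F_j=f(X_j),\qquad
  \Phi_j=\sum_{i=0}^{m-1}\varphi_{jm+i},
\]
and the vector $\bd_j\in\reals^{mn}$ that stacks the $m$ steps $d_k=x_k-x_{k+1}$
of the cycle. Let $S$ be the skew-symmetric block matrix whose $(i,i')$ block is
$\sgn(i-i')I_n$. Two error levels appear:
\begin{equation}\label{e-eta}
  \eta=12(\rho m+1)\,m\,tc^2,\qquad \delta=20\,m\,tc^2\leq\frac{2\eta}{\rho m}.
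\end{equation}
The first has the order of the error term in \eqref{e-AH}.

\begin{proposition}\label{p-cycle}
Under Assumption~\ref{a-main}, for all $j,l\geq0$ and $y\in\mathcal C$,
\begin{gather}
  |\Phi_j-F_j|\leq\eta,\qquad F_{j+1}\leq F_j+\eta,\label{e-jump}\\
  \|X_{j+1}-y\|^2\leq\|X_j-y\|^2-2s\bigl(F_j-f(y)-\eta\bigr),\label{e-fejer}\\
  \|X_{j+1}-\bar X_l\|^2\leq\|X_j-\bar X_l\|^2-2s(\Phi_j-\Phi_l)
     +\bd_j^TS\bd_l+2s\delta.\label{e-pair}
\end{gather}
\end{proposition}
\begin{proof}
See Appendix~\ref{app-cycle}.
\end{proof}

Up to constants, \eqref{e-fejer} is Proposition~1 of \cite{AH}. Our gain comes
from \eqref{e-pair}, which uses that two cycles visit the components in the same
order. The term $\bd_j^TS\bd_l$ can be of order $s\eta$, but it is a bounded
skew-symmetric bilinear form. We show that such a form cannot be large on many
time scales at once.

For an integer $\ell\geq1$ and $\mu>0$, define
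\begin{equation}\label{e-Lambda}
  \Lambda(\mu)=\min\Bigl\{n,\ 1+\frac{\log\ell}{\log\log\nu}\Bigr\},
  \qquad \nu=\max\bigl\{16,\min\{\mu,\ell\}\bigr\}.
\end{equation}
Our main result is the following.

\begin{proposition}\label{p-upper}
Let $\{x_k\}$ be generated by R-IPG1 or R-IPG2 with cyclic control and constant
step size $t$, and let Assumption~\ref{a-main} hold. Then, for all $\ell\geq1$
and $y\in\mathcal C$,
\begin{equation}\label{e-upper}
  f(x_{\ell m})-f(y)\leq\frac{\|x_0-y\|^2}{2\rho t\ell}+700\,\Lambda(\rho m)\,\eta .
\end{equation}
The factor $700\,\Lambda(\rho m)$ may also be replaced by $4n+5$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-upper}.
\end{proof}

\subsection{Sharpness}

The next result shows that the last term in \eqref{e-upper} has the right order,
already for $y=x_0$.

\begin{proposition}\label{p-lower}
Let $n,\ell\geq1$, $m\geq3$, $\rho\in(0,2]$, and $t,c>0$. There are convex
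$c$-Lipschitz functions $h_1,\ldots,h_m$ on $\reals^n$, a point $x_0$, and a
choice of subgradients such that both methods, with $g_i=0$, satisfy
\[
  f(x_{\ell m})-f(x_0)\gtrsim\Lambda(m)\,\rho t\,m^2c^2 .
\]
Here $\mathcal C$ may be any closed convex set that contains the ball of radius
$\rho t\,mc\sqrt\ell$ about $x_0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app-lower}.
\end{proof}

\begin{remark}\label{r-simple}
Without the factor $\Lambda(m)$, one dimension suffices. Let
$q=\lfloor m/3\rfloor$. Take $h_i(x)=c\max\{x,0\}$ for $i\leq2q$, $h_i(x)=-cx$
for $2q<i\leq3q$, and $h_i=0$ otherwise, so that $f(x)=qc|x|$. Start at $x_0=0$,
and use the subgradient $0$ at the kink. The iterates stay in $[0,qsc]$, and
every cycle ends at $qsc$, where $f=sq^2c^2\geq sm^2c^2/25$.
\end{remark}

Fix $n,m,\ell,\rho,c$, and $D>0$. Let $\mathcal E(t)$ be the supremum of
$f(x_{\ell m})-f^\star$ over all problems \eqref{e-problem} with $c$-Lipschitz
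$g_i$ and $h_i$, all $x_0\in\mathcal C$ within distance $D$ of a minimizer, and
all choices of subgradients.

\begin{proposition}\label{p-rate}
Let $m\geq3$, $m^{-1/2}\leq\rho\leq2$, and $\Lambda=\Lambda(m)$. For either
method,
\[
  \mathcal E\Bigl(\frac{D}{\rho mc\sqrt\ell}\Bigr)\asymp mcD\,\frac{\Lambda}{\sqrt\ell}
  \qquad\text{and}\qquad
  \inf_{t>0}\mathcal E(t)\asymp mcD\sqrt{\frac{\Lambda}{\ell}} .
\]
\end{proposition}
\begin{proof}
Since $\rho m\geq\sqrt m$, we have $\eta\leq24sm^2c^2$ and
$\Lambda(\rho m)\leq2\Lambda$. Put $s_0=D/(mc\sqrt\ell)$. The upper bounds are
\eqref{e-upper} with $s=s_0$ and $s=s_0/\sqrt\Lambda$. For the lower bounds, let
$\mathcal C$ be the ball of radius $D$ about $x_0$. The first one is then
Proposition~\ref{p-lower}. For the second, note that $\Lambda\leq\ell$, and
consider three cases.

If $s\leq s_0/\sqrt\Lambda$, take identical linear components whose sum has slope
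$a=\min\{mc,D/(2s\ell)\}$. The iterates move at most $D/2$, so the error is at
least $aD/2$.

If $s_0/\sqrt\Lambda\leq s\leq s_0\sqrt\Lambda$, apply Proposition~\ref{p-lower}
with $c\min\{1,s_0/s\}$ in place of $c$. The error is
$\gtrsim\Lambda m^2c^2\min\{s,s_0^2/s\}$.

If $s\geq s_0\sqrt\Lambda$, use the functions in Remark~\ref{r-simple}. When
$qsc\geq2D$, every cycle ends at the boundary point $D$, and the error is $qcD$.
Otherwise replace $c$ by $c/2$. The projection is then inactive, and the error
is $sq^2c^2/4$.

In each case the error is $\gtrsim mcD\sqrt{\Lambda/\ell}$.
\end{proof}

\subsection{Limits of the Objective Values}

The dimension-dependent bound also gives asymptotic statements that require
neither a minimizer nor square-summable step sizes.

\begin{proposition}\label{p-limit}
Under Assumption~\ref{a-main}, a constant step size gives
\[
  \limsup_{\ell\to\infty}f(x_{\ell m})\leq f^\star+(4n+5)\eta .
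\]
Suppose instead that cycle $j$ uses the step size $t_j$, in the method and in
Assumption~\ref{a-main}, where $t_j\to0$ and $\sum_jt_j=\infty$. Then
$\lim_{\ell\to\infty}f(x_{\ell m})=f^\star$.
\end{proposition}
\begin{proof}
The first claim follows from Proposition~\ref{p-upper}. For the second, fix
$t>0$ and discard initial cycles so that $t_j\leq t$ for all $j$. The proofs of
\eqref{e-jump} and \eqref{e-fejer} only use that the step size is constant within
each cycle and at most $t$. Both therefore hold, with $\rho t_j$ in place of $s$
in \eqref{e-fejer}. Section~\ref{app-ladder} uses nothing else to prove
\eqref{e-obtuse}, in which $s\tau_{r'}$ becomes the sum of $\rho t_j$ over
$j_{r'}\leq j<\ell$. The argument there then gives
\[
  F_\ell-f(y)\leq\frac{\|X_0-y\|^2}{2\rho\sum_{j<\ell}t_j}+(4n+5)\eta .
\]
Let $\ell\to\infty$, take the infimum over $y\in\mathcal C$, and let $t\to0$.
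\end{proof}

\section{Consequences for Damped ART}\label{s-art}

Let $a_i^T$ be the $i$th row of $A$. The robust variants of damped ART in
\cite{AH} take $g_i(x)=|a_i^Tx-b_i|$, or the Huber penalty of this residual. A
regularizer $\psi$ with Lipschitz constant $L_\psi$, such as total variation,
enters through $h_i=\lambda\psi/m$. Assumption~\ref{a-main} then holds with
$c=\max\{\max_i\|a_i\|,\lambda L_\psi/m\}$.

In tomography there are usually far more rays than sweeps. If
$16\leq\ell\leq\rho m$ and a minimizer lies within distance $D$ of $x_0$, then
Proposition~\ref{p-upper} gives
\[
  f(x_{\ell m})-f^\star\lesssim mcD\sqrt{\frac{\log\ell}{\ell\log\log\ell}}
  \qquad\text{for}\qquad
  \rho t=\frac{D}{mc}\sqrt{\frac{\log\log\ell}{\ell\log\ell}},
\]
whatever the number of pixels. Squared residuals are covered by
Proposition~\ref{p-upper} when $\mathcal C$ is bounded. The points $x_k,u_k,v_k$
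then stay in a bounded open convex set, and $c$ may be taken as a common
Lipschitz constant of the components on that set.

\section{Conclusions}\label{s-concl}

We have determined, up to absolute constants, how the last-iterate error of the
relaxed incremental proximal gradient methods depends on the dimension, the
number of components, and the number of cycles. A fixed cyclic order makes the
leading error term skew-symmetric, and this reduces the usual logarithmic loss
by the factor $\log\log\min\{m,\ell\}$. No further reduction is possible except
through the dimension.

The results concern worst cases, and the constants have not been optimized. The
functions in the lower bound do not come from a tomographic model, so better
bounds may hold for particular geometries. We have also not shown that the two
bounds match when $\rho$ is much smaller than $m^{-1/2}$.

\appendix

\section{Proof of Proposition~\ref{p-cycle}}\label{app-cycle}

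Put $E=\eta/12=sm^2c^2+mtc^2$. Since $x_k\in\mathcal C$, \eqref{e-unified} gives
$\|d_k\|\leq2sc$, and hence $\|x_{jm+i}-X_j\|\leq2sci$. Summing
Assumption~\ref{a-main} over a cycle gives $F_j-\Phi_j\leq2E$. The subgradient
inequalities at $u_k$ and $v_k$, together with \eqref{e-uv}, give
$\varphi_k-f_{i_k}(y)\leq2c\|x_k-y\|+2tc^2$. Thus
\[
  \Phi_j-f(y)\leq2mc\|X_j-y\|+2E .
\]
With $y=X_j$ we get $|\Phi_j-F_j|\leq2E$. The same inequality for cycle $j+1$,
again with $y=X_j$, gives $F_{j+1}\leq\Phi_{j+1}+2E\leq F_j+8E$. This proves
\eqref{e-jump}.

Next write $d_k=s(p_k+q_k+n_k)$, where $n_k$ is normal to $\mathcal C$ at
$x_{k+1}$. The number $s\|n_k\|$ is the distance from $x_k-s(p_k+q_k)$ to
$\mathcal C$, so $\|n_k\|\leq2c$. For all $u,v\in\reals^n$ and $y\in\mathcal C$,
\begin{equation}\label{e-three}
  \varphi_k-g_{i_k}(u)-h_{i_k}(v)\leq
  \langle p_k,u_k-u\rangle+\langle q_k,v_k-v\rangle+\langle n_k,x_{k+1}-y\rangle .
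\end{equation}
The midpoint $\bar x_k=(x_k+x_{k+1})/2$ satisfies
\begin{equation}\label{e-mid}
  c\|u_k-\bar x_k\|+c\|v_k-\bar x_k\|+2c\|x_{k+1}-\bar x_k\|
  \leq(2t+4s)c^2\leq10tc^2
\end{equation}
and $2\langle d_k,\bar x_k-y\rangle=\|x_k-y\|^2-\|x_{k+1}-y\|^2$. Taking $u=v=y$
in \eqref{e-three} yields
\[
  \varphi_k-f_{i_k}(y)\leq s^{-1}\langle d_k,\bar x_k-y\rangle+10tc^2 .
\]
Summing over cycle $j$ and using $F_j\leq\Phi_j+2E$ proves \eqref{e-fejer}.

Finally, let $k=jm+i$ and $k'=lm+i$, so that $i_k=i_{k'}$. Take
$(u,v,y)=(u_{k'},v_{k'},x_{k'+1})$ in \eqref{e-three}, and use \eqref{e-mid} for
both $k$ and $k'$. This gives
\[
  \varphi_k-\varphi_{k'}\leq s^{-1}\langle d_k,\bar x_k-\bar x_{k'}\rangle+20tc^2 .
\]
Insert $\bar x_{k'}=\bar X_l-\frac12\sum_{i'=0}^{m-1}\sgn(i-i')\,d_{lm+i'}$, sum
over $i$, and multiply by $2s$. The result is \eqref{e-pair}. \qed

\section{Proof of Proposition~\ref{p-upper}}\label{app-upper}

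\subsection{A Sequence of Levels}\label{app-ladder}

Let $F_{\min}=\min_{0\leq j\leq\ell}F_j$. Summing \eqref{e-fejer} gives
$F_{\min}-f(y)\leq\|x_0-y\|^2/(2s\ell)+\eta$, so we may assume that
$F_\ell>F_{\min}$. Let $M\geq0$ be the largest integer with
$F_{\min}+4M\eta<F_\ell$. Then
\begin{equation}\label{e-M}
  F_\ell-f(y)\leq\frac{\|x_0-y\|^2}{2s\ell}+(4M+5)\eta ,
\end{equation}
and it remains to bound $M$.

For $0\leq r\leq M$, let $j_r$ be the last index $j\leq\ell$ with
$F_j\leq F_{\min}+4r\eta$. Put $\tau_r=\ell-j_r\geq1$ and $y_r=X_{j_r}-X_\ell$.
By construction, $F_j\geq F_{j_r}$ for $j_r\leq j\leq\ell$. By \eqref{e-jump},
$F_{j_r}>F_{\min}+(4r-1)\eta$. Hence, for $r<r'$, we have
$F_{j_{r'}}-F_{j_r}>3\eta$ and $j_r<j_{r'}$.

Sum \eqref{e-fejer} over $j_{r'}\leq j<\ell$, once with $y=X_{j_{r'}}$ and once
with $y=X_{j_r}$. This gives
\[
  \|y_{r'}\|^2\leq2s\tau_{r'}\eta,\qquad
  \|y_r\|^2\leq\|y_{r'}-y_r\|^2-4s\tau_{r'}\eta ,
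\]
and therefore
\begin{equation}\label{e-obtuse}
  \langle y_r,y_{r'}\rangle\leq-s\tau_{r'}\eta\qquad(r<r').
\end{equation}
At most $n+1$ vectors in $\reals^n$ can have pairwise negative inner products.
Thus $M\leq n$, which proves the bound with the factor $4n+5$.

Summing \eqref{e-fejer} over $j_r\leq j<\ell$ with $y=X_{j_r}$ gives
$\sum_{j_r\leq j<\ell}(F_j-F_{j_r})\leq\tau_r\eta$. All terms are nonnegative,
and for $r<M$ the last $\tau_{r+1}$ of them exceed $3\eta$. Hence
\begin{equation}\label{e-lacunary}
  \tau_{r+1}\leq\tau_r/3 .
\end{equation}

\subsection{A Joint Bound for Several Time Scales}

We have seen that each ratio $\|y_r\|^2/\tau_r$ is at most $2s\eta$. The next
lemma gives a bound of the same order for a sum of such ratios. Its Fourier step
is the spectral argument used for square functions of ergodic averages
\cite{JOR}.

\begin{lemma}\label{l-energy}
Let $J<\ell$ satisfy $F_j\geq F_J$ for $J\leq j\leq\ell$, and put $T=\ell-J$.
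Let $\sigma_1,\ldots,\sigma_K$ be positive integers with $\sigma_1\leq T/2$ and
$\sigma_{r+1}\leq\sigma_r/2$. Then
\[
  \sum_{r=1}^K\frac{\|X_\ell-X_{\ell-\sigma_r}\|^2}{\sigma_r}
  \leq44s\eta+16s\delta\,\frac{T}{\sigma_K}.
\]
\end{lemma}

\begin{proof}
Since $\|S\|\leq m$ and $\|\bd_j\|^2\leq4ms^2c^2$, both $\|S\|\|\bd_j\|\|\bd_l\|$
and $\|X_{j+1}-X_j\|^2$ are at most $s\eta$.

Add \eqref{e-pair} to the same inequality with $j$ and $l$ exchanged. The terms
with $\Phi$ and $S$ cancel, and what remains is
\begin{equation}\label{e-nonexp}
  \|X_{j+1}-X_{l+1}\|^2\leq\|X_j-X_l\|^2+4s\delta .
\end{equation}
This approximate nonexpansiveness is familiar from stability analysis
\cite{BFGT}.

Fix $\sigma\in\{\sigma_1,\ldots,\sigma_K\}$. Sum \eqref{e-pair} over
$l\leq j<l+\sigma$, and use
$\|X_{l+\sigma}-X_l\|^2\leq2\|X_{l+\sigma}-\bar X_l\|^2+2\|X_l-\bar X_l\|^2$, to
obtain
\begin{equation}\label{e-lag}
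  \|X_{l+\sigma}-X_l\|^2\leq s\eta+4s\delta\sigma
  +\sum_{u=0}^{\sigma-1}\bigl(4s(\Phi_l-\Phi_{l+u})+2\,\bd_{l+u}^TS\bd_l\bigr).
\end{equation}
We sum this over $J\leq l\leq\ell-\sigma$. The number of these indices is between
$T/2$ and $T$.

By \eqref{e-fejer} with $y=X_J$, we have $\sum_{l=J}^{J+u-1}(F_l-F_J)\leq u\eta$.
Together with \eqref{e-jump} and the hypothesis on $J$, this gives
\[
  \sum_{l=J}^{\ell-\sigma}(\Phi_l-\Phi_{l+u})
  =\sum_{l=J}^{J+u-1}\Phi_l-\sum_{l=\ell-\sigma+1}^{\ell-\sigma+u}\Phi_l
  \leq3u\eta .
\]
Moreover, $\sum_{l=J}^{\ell-\sigma}\bd_{l+u}^TS\bd_l\leq\Omega(u)+\sigma s\eta$,
where $\Omega(u)=\sum_{l=J}^{\ell-1-u}\bd_{l+u}^TS\bd_l$. By \eqref{e-nonexp},
each left-hand side in \eqref{e-lag} is at least
$\|X_\ell-X_{\ell-\sigma}\|^2-4s\delta T$. Consequently,
\begin{equation}\label{e-onescale}
  \frac{\|X_\ell-X_{\ell-\sigma}\|^2}{\sigma}\leq
  \frac{4s\delta T}{\sigma}+8s\delta+\frac{2s\eta}{\sigma}
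  +\frac{16s\eta\sigma}{T}+\frac{4}{T\sigma}\sum_{u=0}^{\sigma-1}\Omega(u).
\end{equation}

Let $\hat\bd(\theta)=\sum_{j=J}^{\ell-1}\bd_je^{-\im j\theta}$ and
$\omega(\theta)=\hat\bd(\theta)^TS\,\overline{\hat\bd(\theta)}$. Because $S$ is
real and skew-symmetric, $\omega$ is purely imaginary. Since $\Omega(u)$ is real,
\[
  \Omega(u)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\im u\theta}\omega(\theta)\,d\theta
  =-\frac1{2\pi}\int_{-\pi}^{\pi}\sin(u\theta)\imag\omega(\theta)\,d\theta .
\]
Parseval's identity gives $\frac1{2\pi}\int_{-\pi}^{\pi}|\omega|\leq Ts\eta$.
For $0<|\theta|\leq\pi$,
\[
  \sum_{r=1}^K\Bigl|\frac1{\sigma_r}\sum_{u=0}^{\sigma_r-1}\sin(u\theta)\Bigr|
  \leq\sum_{r=1}^K\min\Bigl\{\frac{\sigma_r|\theta|}{2},\frac{\pi}{\sigma_r|\theta|}\Bigr\}
  \leq2+\pi<6 ,
\]
where we split the sum at $\sigma_r|\theta|=2$ and bound each part by a
geometric series. Hence the last terms in \eqref{e-onescale}, for
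$\sigma=\sigma_1,\ldots,\sigma_K$, add up to at most $24s\eta$. For the other
terms, use $\sum_r1/\sigma_r\leq2/\sigma_K\leq2$, $\sum_r\sigma_r\leq T$, and
$K\leq T/\sigma_K$.
\end{proof}

\subsection{Counting the Levels}

Let $K\geq2$ and $0\leq b\leq M-K$. We claim that
\begin{equation}\label{e-block}
  \frac{\tau_b}{\tau_{b+K}}\geq\min\Bigl\{\rho m,\ \Bigl(\frac{K-1}{80}\Bigr)^{2(K-1)}\Bigr\}.
\end{equation}
Suppose that $\tau_b/\tau_{b+K}\leq\rho m$, and put $e_r=\|y_r\|^2/(s\eta\tau_r)$.
By \eqref{e-lacunary}, Lemma~\ref{l-energy} applies with $J=j_b$ and
$\sigma_r=\tau_{b+r}$. In view of \eqref{e-eta}, it gives
$e_{b+1}+\cdots+e_{b+K}\leq80$. By \eqref{e-obtuse} and the Cauchy--Schwarz
inequality,
\[
  \tau_r/\tau_{r+1}\geq1/(e_re_{r+1}).
\]
The $K-1$ numbers $\sqrt{e_re_{r+1}}$ with $b<r<b+K$ have sum at most $80$. Their
product is therefore at most $(80/(K-1))^{K-1}$, and \eqref{e-block} follows.

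Let $\nu$ be as in \eqref{e-Lambda} with $\mu=\rho m$. Suppose first that
$\min\{\rho m,\ell\}\geq16$, so that $\nu=\min\{\rho m,\ell\}$. Put
$a=\log\nu/\log\log\nu\geq e$ and $K=1+\lceil80a\rceil\leq81a$. Since
$a\log a\geq\frac12\log\nu$, the right-hand side of \eqref{e-block} is at least
$\nu$. Thus $\nu^{\lfloor M/K\rfloor}\leq\tau_0\leq\ell$, and
\[
  M\leq K\Bigl(1+\frac{\log\ell}{\log\nu}\Bigr)\leq\frac{162\log\ell}{\log\log\nu}.
\]
If $\min\{\rho m,\ell\}<16$, then $\nu=16$, and the same final bound holds
because $M\leq\log_3\ell$ by \eqref{e-lacunary}. Together with $M\leq n$, this
gives $M\leq162\,\Lambda(\rho m)$. Now \eqref{e-upper} follows from
\eqref{e-M}. \qed

\section{Proof of Proposition~\ref{p-lower}}\label{app-lower}

Write $\Lambda=\Lambda(m)$. By Remark~\ref{r-simple}, we may assume that
$\Lambda$ exceeds a large absolute constant. If $\Gamma$-Lipschitz functions
$h_i$ generate $x_k$ with unit step size, and $\alpha=c/\Gamma$, then the
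$c$-Lipschitz functions $s\alpha^2h_i(\cdot/(s\alpha))$ generate $s\alpha x_k$
with step size $s$. It therefore suffices to find an unconstrained example with
$s=1$, in dimension at most $n$, that satisfies
\begin{equation}\label{e-goal}
  \mathrm{Lip}(h_i)\lesssim1,\qquad \|x_k\|\lesssim m\sqrt\ell\quad(k\leq\ell m),\qquad
  f(x_{\ell m})-f(x_0)\gtrsim m^2\Lambda .
\end{equation}
For a large enough absolute constant $\Gamma$, the scaled iterates stay in the
stated ball, so the projection is inactive.

\subsection{Reduction to a Curve}

We prescribe the trajectory and recover the functions by convex interpolation,
as in performance estimation \cite{THG}. The components will be rotated copies
of a single function.

We work in a product of copies of $\reals$ and $\mathbb C$, with the real inner
product. Some complex coordinates are called \emph{rotating}. Let $R$ multiply
these by $e^{\im\theta}$, where $\theta=2\pi/m$, and fix the others. Let
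$I=[\tau_0,\tau_0+\ell]$, and let $Y$ be a smooth curve on
$[\tau_0-1,\tau_0+\ell]$ with rotating part $V$. The parameter $\tau$ decreases
as the method proceeds. For $\tau,\sigma\in I$, define
\begin{gather*}
  G(\tau)=m\bigl(Y(\tau)-RY(\tau-1/m)\bigr),\qquad
  \Psi(\tau)=\int_{\tau_0}^{\tau}\langle G(v),Y'(v)\rangle\,dv,\\
  B(\tau,\sigma)=\Psi(\sigma)-\Psi(\tau)+\langle G(\tau),Y(\tau)-Y(\sigma)\rangle .
\end{gather*}
We will construct $Y$ so that
\begin{equation}\label{e-curve}
  B\geq0,\qquad \|G\|+\|V\|\lesssim1,\qquad \|Y\|\lesssim\sqrt\ell,\qquad
  \Psi(\tau_0)-\Psi(\tau_0+\ell)\gtrsim\Lambda .
\end{equation}

To see that this suffices, put
\[
  h(y)=\max_{\tau\in I}\bigl\{\Psi(\tau)+\langle G(\tau),y-Y(\tau)\rangle\bigr\},
  \qquad h_i(x)=m\,h(R^{1-i}x/m).
\]
These functions are convex, with Lipschitz constant $\lesssim1$. Since $B\geq0$,
we have $h(Y(\tau))=\Psi(\tau)$ and $G(\tau)\in\partial h(Y(\tau))$. For
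$0\leq k\leq\ell m$, set $x_k=mR^kY(\tau)$ with $\tau=\tau_0+\ell-k/m$. Because
$R^m$ is the identity, $R^kG(\tau)\in\partial h_{i_k}(x_k)$, and the definition
of $G$ gives $x_{k+1}=x_k-R^kG(\tau)$. Thus $\{x_k\}$ is a run of the method.
Finally, $\|R^{1-i}Y-Y\|\leq2\|V\|\lesssim1$, so $f(x_k)=m^2(\Psi(\tau)+O(1))$
whenever $m$ divides $k$. Since $\Lambda$ is large, \eqref{e-goal} follows.

\subsection{The Curve}

Let $P_0$ be a large absolute constant. Let $M=\lfloor c_0\Lambda\rfloor$, where
$c_0>0$ is a small absolute constant chosen after $P_0$, and put
\[
  P=\ell^{1/(14M)},\qquad Q=P^{14},\qquad \tau_0=Q^{50}.
\]
Then $\ell=Q^M$. By \eqref{e-Lambda}, and since $\Lambda$ is large, we can arrange
that
\begin{equation}\label{e-params}
  M\geq100,\qquad 57M+6\leq n,\qquad P\geq\max\{P_0,\log\min\{m,\ell\}\}.
\end{equation}
Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $(-\infty,1]$ and
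$\chi=0$ on $[2,\infty)$. Write $\Df a(\tau)=m(a(\tau)-a(\tau-1/m))$, which is
the mean of $a'$ over $[\tau-1/m,\tau]$.

The curve has three groups of coordinates, of total real dimension $57M+6$. The
first makes $\Psi$ rise as $\tau$ decreases. The second makes $B$ nonnegative for
distant pairs $(\tau,\sigma)$, and the third does so for the remaining pairs.

\textit{A square.} Let $Z:\reals\to\mathbb C$ be given on $[4k,4k+4]$, for each
integer $k$, by
\[
  Z(u)=\im^k+\bigl(1-\chi(u-4k-2)\bigr)(\im^{k+1}-\im^k).
\]
This curve runs counterclockwise around a square and rests for three units at
each corner. The first coordinate is rotating, and it is
$V_0(\tau)=Z(\log_Q\tau)$.

\textit{Drifting coordinates.} For $1\leq r\leq M$, put $L_r^2=P^{-7}Q^r$ and take
the real coordinate
\[
  U_r(\tau)=L_r\,\chi(\tau/Q^r)-\frac{28}{L_r}\int_\tau^\infty\chi(v/Q^{r-1})\,dv .
\]

\textit{Oscillators.} For each $p\in\{P,P^2,\ldots,P^{14M+1}\}$, define
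\[
  w=\frac{p+1}{p+e^{\im\theta}},\qquad z=m(1-w),\qquad \zeta=-m\log w,\qquad
  E_p(\tau)=\sqrt{p/P}\,e^{\zeta\tau}.
\]
Then $E_p(\tau-1/m)=wE_p(\tau)$ and $m(1-e^{\im\theta}w)=-pz$. Also,
\[
  \re w-1=\frac{(p-1)(1-\cos\theta)}{|p+e^{\im\theta}|^2},\qquad
  |w|^{-2}=1-\frac{2p(1-\cos\theta)}{(p+1)^2},\qquad
  \imag\zeta=m\arctan\frac{\sin\theta}{p+\cos\theta}.
\]
For $m\geq3$, we have $2\leq m\sin\theta\leq2\pi$ and $1-\cos\theta\geq8/m^2$.
Hence
\begin{equation}\label{e-zeta}
  |z|+|\zeta|\lesssim\frac1p,\qquad \re z\leq0,\qquad
  \re\zeta\leq-\frac1{mp},\qquad \frac1p\leq\imag\zeta\leq\frac7p .
\end{equation}
Put
\[
  a_p(\tau)=1-\frac{1}{P^3p}\int_\tau^\infty\chi(v/p)\,dv,\qquad
  k_p(\tau)=\chi(\tau_0\tau/p),\qquad b_p=(1-k_p)a_p .
\]
We take the nonrotating complex coordinate $O_p=a_pE_p$ and the rotating
coordinate $V_p=p^{-1/2}b_pE_p$. Note that $\frac12\leq a_p\leq1$,
$|O_p|^2\leq p/P$, and $|O_p'|\lesssim|O_p|/p$.

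Let $\gamma_p=\Df a_p/a_p$. Since $a_p$ is nondecreasing and concave, $\gamma_p$
is nonnegative and nonincreasing. It vanishes for $\tau>3p$, and it satisfies
$\gamma_p\lesssim P^{-3}/p$ and $|\gamma_p'|\lesssim P^{-3}/p^2$. The components
of $G$ in the coordinates $O_p$ and $V_p$ are
\[
  zO_p+w\gamma_pO_p\qquad\text{and}\qquad
  -pzV_p+p^{-1/2}e^{\im\theta}w\,(\Df b_p)E_p .
\]
We can therefore write $G=G_1+\cdots+G_5$, with the following nonzero components.
\[
\begin{array}{c|cccc}
 & V_0 & U_r & O_p & V_p\\ \hline
 G_1 & m(1-e^{\im\theta})V_0 & & & \\
 G_2 & & \Df U_r & & \\
 G_3 & & & \gamma_pO_p & \\
 G_4 & & & zO_p & -pzV_p\\
 G_5 & e^{\im\theta}\Df V_0 & & (w-1)\gamma_pO_p & p^{-1/2}e^{\im\theta}w(\Df b_p)E_p
\end{array}
\]

\subsection{Estimates for the Five Parts}

For fixed $Y$, both $\Psi$ and $B$ are linear in $G$. Denote their parts by
$\Psi_i$ and $B_i$. With $H_i(\tau,\sigma)=\langle G_i(\tau),Y(\sigma)\rangle$,
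we have $\Psi_i'(\tau)=\partial_2H_i(\tau,\tau)$ and
\begin{equation}\label{e-double}
  B_i(\tau,\sigma)=\Psi_i(\sigma)-\Psi_i(\tau)+H_i(\tau,\tau)-H_i(\tau,\sigma)
  =\int_\tau^\sigma\!\!\int_\tau^{v'}\partial_1\partial_2H_i(v,v')\,dv\,dv' .
\end{equation}
Fix $\tau,\sigma\in I$, and put
\[
  \tau_-=\min\{\tau,\sigma\},\qquad \tau_+=\max\{\tau,\sigma\},\qquad
  \xi=\log(\tau_+/\tau_-),\qquad \Delta=\xi/\log Q .
\]
The positive constants $C$ and $c_1$ below, and all implied constants, are
independent of $P$, $M$, and $m$.

\textit{Part 1.} Write $m(1-e^{\im\theta})=\kappa_1-\im\kappa_2$, where
$0\leq\kappa_1\leq7$ and $2\leq\kappa_2\leq2\pi$. Then
\[
  B_1=\frac{\kappa_1}{2}|V_0(\sigma)-V_0(\tau)|^2-\kappa_2\sgn(\sigma-\tau)\,W,
  \qquad
  W=\int_{\tau_-}^{\tau_+}\bigl\langle\im(V_0(v)-V_0(\tau)),V_0'(v)\bigr\rangle\,dv .
\]
The integrand is nonnegative because the square is convex. If $\Delta\leq3$, the
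arc lies in one edge, and $W=0$. Each full edge contributes $1$ to
$\int\langle\im V_0,V_0'\rangle$, so this integral over $[\tau_-,\tau_+]$ is
within $1$ of $\Delta/4$. Since $|V_0|\leq1$, it follows that
$|W-\Delta/4|\leq2$. Therefore
\begin{equation}\label{e-B1}
  B_1\geq
  \begin{cases}
    -6\Delta & \text{if }\sigma>\tau\text{ and }\Delta\geq3,\\
    \Delta/4 & \text{if }\sigma<\tau\text{ and }\Delta\geq16,\\
    0 & \text{otherwise.}
  \end{cases}
\end{equation}
The same computation gives
\begin{equation}\label{e-Psi1}
  \Psi_1(\tau_-)-\Psi_1(\tau_+)\geq\Delta/2-C .
\end{equation}

\textit{Part 2.} The derivative $U_r'$ has a negative part, supported in
$[Q^r,2Q^r]$, and the positive part $28L_r^{-1}\chi(\tau/Q^{r-1})$. Since
$L_r^{-2}=P^{-7}/Q^{r-1}$, geometric summation gives
\[
  \|U'(\tau)\|^2\lesssim P^{-7}/\tau,\qquad \|U''(\tau)\|^2\lesssim P^{-7}/\tau^3
\]
for $U=(U_1,\ldots,U_M)$. Thus $|\Psi_2'(\tau)|\lesssim P^{-7}/\tau$. For
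$\xi\leq1$, \eqref{e-double} gives $|B_2|\lesssim P^{-7}\xi^2$.

For $\xi>1$, consider the terms $\Df U_r(\tau)(U_r(\tau)-U_r(\sigma))$ of
$H_2(\tau,\tau)-H_2(\tau,\sigma)$. At most one $r$ has $\Df U_r(\tau)<0$. Its term
is $O(L_r^2/Q^r)=O(P^{-7})$, because $|U_r|\lesssim L_r$. If $\Df U_r(\tau)>0$,
then $\chi(\tau/Q^r)=1$, and the term equals
\[
  \Df U_r(\tau)\,L_r\bigl(1-\chi(\sigma/Q^r)\bigr)
  -\Df U_r(\tau)\,\frac{28}{L_r}\int_\tau^\sigma\chi(v/Q^{r-1})\,dv .
\]
Since $\Df U_r\leq28/L_r$, the second parts add up to
$O(\int_{\tau_-}^{\tau_+}P^{-7}dv/v)=O(P^{-7}\xi)$. The first part is
nonnegative, and it equals $28$ if $\tau\leq Q^{r-1}$ and $2Q^r\leq\sigma$. When
$\sigma>\tau$ and $\Delta\geq3$, at least $\Delta-2-\log_Q2\geq\Delta/4$ indices
$r\in\{1,\ldots,M\}$ have this property. They contribute at least $7\Delta$.
Combining this with \eqref{e-B1}, we obtain for all pairs
\begin{equation}\label{e-B12}
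  B_1+B_2\geq\tfrac14\Delta\,\mathbf 1_{\{\Delta\geq16\}}-CP^{-7}\min\{\xi,\xi^2\}.
\end{equation}

\textit{Part 3.} We have $\frac12(|O_p|^2)'=\re\zeta\,|O_p|^2+a_pa_p'|E_p|^2$.
Summing over $p\geq\tau/3$ gives $|\Psi_3'(\tau)|\lesssim P^{-4}/\tau$. The
contribution of $p$ to $B_3$ is
\begin{equation}\label{e-B3p}
  \frac{\gamma_p(\tau)}2|O_p(\sigma)-O_p(\tau)|^2
  +\int_\tau^\sigma\bigl(\gamma_p(v)-\gamma_p(\tau)\bigr)
    \bigl(\re\zeta\,|O_p|^2+a_pa_p'|E_p|^2\bigr)(v)\,dv .
\end{equation}
The part of the integral that contains $\re\zeta$ is nonnegative for either order
of $\tau$ and $\sigma$, because $\gamma_p$ is nonincreasing and $\re\zeta\leq0$.
In the other part, $a_pa_p'|E_p|^2$ lies in $[0,P^{-4}]$ and vanishes for
$v>2p$, and
\[
  \sum_{p\geq v/2}|\gamma_p(v)-\gamma_p(\tau)|
  \lesssim\frac{P^{-3}}{v}\min\Bigl\{1,\frac{|v-\tau|}{v}\Bigr\}.
\]
The integrals in \eqref{e-B3p} therefore add up to at least
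$-CP^{-7}\min\{\xi,\xi^2\}$.

The first terms in \eqref{e-B3p} are nonnegative. We keep only the one for the
smallest $p\geq7\tau_+$. It exists because $\tau_+\leq2\ell$ and the largest $p$
is $P\ell$, and it satisfies $p\leq7P\tau_+$. For this $p$, we have
$\gamma_p(\tau)\geq P^{-3}/p$ and $|O_p(\tau)|^2\gtrsim p/P$. By \eqref{e-zeta},
the angle between $O_p(\tau)$ and $O_p(\sigma)$ lies between $|\tau-\sigma|/p$
and $1$. The term is thus
$\gtrsim P^{-4}(\tau-\sigma)^2/p^2\gtrsim P^{-6}(1-e^{-\xi})^2$. Hence
\begin{equation}\label{e-B3}
  B_3\geq c_1P^{-6}\min\{1,\xi^2\}-CP^{-7}\min\{\xi,\xi^2\}.
\end{equation}

\textit{Part 4.} Here $H_4=\sum_pN_pK_p$, where
\[
  N_p(v,v')=\re\bigl(zO_p(v)\overline{O_p(v')}\bigr),\qquad
  K_p(v,v')=1-\bigl(1-k_p(v)\bigr)\bigl(1-k_p(v')\bigr).
\]
The function $N_p$, its first partial derivatives, and its mixed derivative are
$O(1/P)$, $O(1/(Pp))$, and $O(1/(Pp^2))$, respectively. Also
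$|k_p'(v)|\lesssim1/v$, and for each $v$ at most one $p$ has $k_p'(v)\neq0$. On
$[\tau_-,\tau_+]^2$, we have $K_p=0$ if $p\leq\tau_0\tau_-/2$ and $K_p=1$ if
$p\geq\tau_0\tau_+$.

It follows that $|\Psi_4'(\tau)|\lesssim1/(P\tau)$. In
$H_4(\tau,\tau)-H_4(\tau,\sigma)$, each $p\geq\tau_0\tau_+$ contributes
$O(\tau_+/(Pp))$. There are $O(1+\xi)$ other nonzero terms, each of size
$O(1/P)$. Thus $|B_4|\lesssim(1+\xi)/P$.

We also need a one-sided bound on the mixed derivative on $[\tau_-,\tau_+]^2$.
Since $N_p(v,v)=\re z\,|O_p(v)|^2\leq0$, we have $N_p\leq C\tau_+/p$ there.
Moreover, $\partial_1\partial_2K_p=-k_p'(v)k_p'(v')$ lies in $[-C/\tau_-^2,0]$.
The product rule gives
\[
  \partial_1\partial_2H_4\geq-C\sum_{p\geq\tau_0\tau_-/2}
  \Bigl(\frac1{p^2}+\frac1{p\tau_-}+\frac{\tau_+}{p\tau_-^2}\Bigr)
  \geq-\frac{C\tau_+}{\tau_0\tau_-^3}.
\]

\textit{Part 5.} Only $V_0$ and the oscillators with $p\geq v/3$ contribute to
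$H_5(v,v')$. We have $|V_0'(v)|\lesssim1/v$ and $|V_0''(v)|\lesssim1/v^2$, and
\[
  \sum_p|\Df b_p(v)|\lesssim1/v,\qquad \sum_p|(\Df b_p)'(v)|\lesssim1/v^2 .
\]
Furthermore, $|V_p|\leq p^{-1/2}|E_p|\leq1$ and $|V_p'(v')|\lesssim1/p+1/v'$. The
coordinate $O_p$ contributes $O(1/p)$ to $H_5$, and each of $\partial_1$ and
$\partial_2$ adds a factor $O(1/p)$ to this bound. Summing over $p$, we obtain
\[
  |H_5(v,v')|\lesssim1/v,\qquad |\Psi_5'(v)|\lesssim1/v^2,\qquad
  |\partial_1\partial_2H_5(v,v')|\lesssim1/\min\{v,v'\}^3 .
\]

We now combine Parts 4 and 5 using \eqref{e-double}. Since
$|\tau-\sigma|\leq\tau_+\xi$ and $\tau_-\geq\tau_0=Q^{50}$,
\begin{equation}\label{e-B45}
  B_4+B_5\geq
  \begin{cases}
    -C(1+\xi)/P & \text{for all pairs},\\
    -C(\tau_+/\tau_-)^3\xi^2/\tau_0\geq-CQ^{-2}\xi^2 & \text{if }\Delta\leq16.
  \end{cases}
\end{equation}

\subsection{Verification of \eqref{e-curve}}

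If $\Delta\leq16$, then $\xi\leq224\log P$. By \eqref{e-B12}, \eqref{e-B3}, and
\eqref{e-B45},
\[
  B\geq\min\{1,\xi^2\}\bigl(c_1P^{-6}-CP^{-7}\log^2P\bigr).
\]
If $\Delta>16$, the same estimates and $\xi=14\Delta\log P$ give
\[
  B\geq\Delta\Bigl(\frac14-\frac{C\log P}{P}\Bigr).
\]
Both right-hand sides are nonnegative when $P_0$ is large. Hence $B\geq0$.

Next, $V_p(\tau)=0$ for $p\geq\tau_0\tau=P^{700}\tau$, and
$|V_p(\tau)|^2\leq P^{-1}e^{-2\tau/(mp)}$ by \eqref{e-zeta}. There are
$O(\log m)$ values of $p$ between $\tau/m$ and $P^{700}\tau$, and the smaller
values contribute $O(1/P)$ to $\sum_p|V_p|^2$. The total number of oscillators is
$O(\log\ell)$. By \eqref{e-params},
\[
  \|V\|^2\lesssim1+\frac{\log\min\{m,\ell\}}{P}\lesssim1 .
\]
This gives $\|G_4\|^2\lesssim\sum_p1/p+\|V\|^2\lesssim1$, and the other four parts
of $G$ are bounded by the estimates above. Moreover,
$\|Y\|^2\lesssim1+\sum_rL_r^2+\sum_pp/P\lesssim\ell$.

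Finally, we have shown that $|\Psi_i'(\tau)|\lesssim1/(P\tau)$ for
$i=2,\ldots,5$. Apply \eqref{e-Psi1} to the endpoints of $I$, for which
$\Delta\geq M-50$. For large $P_0$,
\[
  \Psi(\tau_0)-\Psi(\tau_0+\ell)\geq\Delta\Bigl(\frac12-\frac{C\log P}{P}\Bigr)-C
  \geq\frac{M-50}{4}-C .
\]
The right-hand side is $\gtrsim\Lambda$, because $M=\lfloor c_0\Lambda\rfloor$
and $\Lambda$ is large. This proves \eqref{e-curve}, and with it the
proposition. \qed

\end{document}
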